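\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\IEL}{\mathrm{IEL}}
\newcommand{\IELm}{\mathrm{IEL}^{-}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Prop}{\mathsf{Prop}}
\DeclareMathOperator{\Voc}{Voc}

\title{A Short Proof of the Failure of Uniform Interpolation\\
in Intuitionistic Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Li: in every logic between the
intuitionistic epistemic logics $\IELm$ and $\IEL$, the formula
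$A=((q\to p)\land(\Box p\to p))\land(p\to r)$ lacks a uniform
post-interpolant, and $A\to r$ lacks a uniform pre-interpolant, with respect
to $p$. We evaluate a candidate interpolant on a chain of truth values and use
the pigeonhole principle to give $\Box$ a new fixed point without changing the
value of the candidate. The argument needs no sequent calculus, completeness
theorem or compactness. It also allows the upper bound $\IEL$ to be extended by
Dummett's linearity axiom and the axiom
$\Box\varphi\to(\psi\lor(\psi\to\varphi))$, and so applies to Esakia's
modalized Heyting calculus.
\end{abstract}

\section{Introduction}

An interpolant for a provable implication $\varphi\to\psi$, in the sense of
Craig~\cite{Craig1957}, is a formula in the shared variables that follows from
$\varphi$ and implies $\psi$. A uniform interpolant does this for many
implications at once. A uniform post-interpolant of $\varphi$ with respect to
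$p$ serves for all the $p$-free consequences of $\varphi$, and a uniform
pre-interpolant serves for all the $p$-free formulas that imply $\varphi$.

Both kinds always exist in intuitionistic propositional logic, by a theorem of
Pitts~\cite{Pitts1992}. Once a modality is added, the answer depends on its
axioms. It is positive for the box-only intuitionistic counterparts of $K$ and
$KD$ (Iemhoff~\cite{Iemhoff2019}) and for the strong L\"ob logic
$\mathrm{iSL}$ (F\'er\'ee, van der Giessen, van Gool and
Shillito~\cite{FereeEtAl2024}). It is negative for classical $S4$ (Ghilardi and
Zawadowski~\cite{GhilardiZawadowski1995}) and for $\mathrm{iK4}$ and
$\mathrm{iS4}$ (van der Giessen~\cite{Giessen2022}).

Our subject is the pair of logics $\IELm$ and $\IEL$ of Artemov and
Protopopescu~\cite{ArtemovProtopopescu2016}, whose characteristic axiom is
co-reflection, $\varphi\to\Box\varphi$. Li~\cite[Theorem~5.1]{Li2026} recently
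showed that, in every logic $L$ with $\IELm\subseteq L\subseteq\IEL$, the
formula
\[
A=((q\to p)\land(\Box p\to p))\land(p\to r)
\]
has no uniform post-interpolant, and $A\to r$ has no uniform pre-interpolant,
with respect to $p$. Li's proof rests on cut elimination for the sequent
calculus of Krupski and Yatmanov~\cite{KrupskiYatmanov2016}. A simultaneous
induction on derivations, for three assertions, shows that each $p$-free
consequence of $A$ in $\IEL$ follows from one of the formulas
$B_n=\Box^nq\to r$. Two more inductions show that these formulas are pairwise
inequivalent.

The pattern behind $A$ and $B_n$ occurs earlier in the work of Kowalski and
Metcalfe~\cite[Theorem~3.1]{KowalskiMetcalfe2018}; see
also~\cite{KowalskiMetcalfe2019}. Their general criterion refutes a deductive
form of uniform post-interpolation. To apply it, one embeds every finitely
generated algebra of a variety into another member in which the iterates of an
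element have a join that is a fixed point, for instance by a canonical
extension. Compactness of equational consequence then yields a finite stage of
the iteration. Thus both arguments pass through a description of \emph{all}
consequences that do not mention the eliminated variable.

We prove Li's theorem without such a description. Take the truth values
$0<1<2<\dots<\infty$, give $q$ the value $1$ and $r$ the value $n$, and let
$\Box$ add one to each of $1,\dots,n$. Then $B_n$ is not true. A $p$-free
formula $\chi$ with fewer than $n$ boxes is evaluated without ever applying
$\Box$ to some $m\in\{1,\dots,n\}$. So we may redefine $\Box m$ to be $m$, and
give $p$ the value $m$, without affecting $\chi$. After this change, $A$ is
true. Hence $\chi$ cannot lie between $A$ and $B_n$. The same two models, taken
in the opposite order, exclude a pre-interpolant. Since only soundness is used,
the upper bound $\IEL$ can be replaced by the set of all formulas true in these
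chain models.

The counterexamples and the elementary Lemma~\ref{lem:approx}, which we
reprove, are Li's. Refuting an interpolant by two models that it cannot
distinguish is a standard strategy; compare~\cite{GhilardiZawadowski1995}.
Chains of truth values go back to G\"odel and Dummett~\cite{Dummett1959}. Our
operations for $\Box$ are variants of the familiar successor on a chain
(see~\cite{CaicedoCignoli2001}) and are frontal operators in the sense of
Esakia~\cite{Esakia2006}. General algebraic semantics for $\IELm$ and $\IEL$
were given by Lewitzka~\cite{Lewitzka2016}. What we add is the pigeonhole
choice of the fixed point in Lemma~\ref{lem:two}, which replaces both the
finite approximation theorem and the strictness results of~\cite{Li2026}. The
only outside fact we use is that intuitionistic propositional logic is sound
for Heyting algebras.

Section~2 fixes the definitions and checks soundness. Section~3 constructs the
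two models, Section~4 deduces the theorem, and Section~5 comments on the scope
of the method.

\section{Preliminaries}

This section sets out the interpolation properties, the two logics and the
models that we use.

Formulas are built from a countably infinite set $\Prop$ of variables and the
constant $\bot$ by means of $\land$, $\lor$, $\to$ and $\Box$. As usual,
$\neg\varphi$ stands for $\varphi\to\bot$, and $\Box^n\varphi$ is $\varphi$
preceded by $n$ boxes. The set of variables of $\varphi$ is $\Voc(\varphi)$,
and we call $\varphi$ \emph{$p$-free} when this set omits $p$. We identify a
logic $L$ with its set of theorems and write $\vdash_L\varphi$ for
$\varphi\in L$. No closure property of $L$ will be needed.

\subsection{Uniform Interpolation}

Let $L$ be a logic, $\varphi$ a formula and $p$ a variable.

\begin{definition}[Uniform interpolants]\label{def:ui}
Let $\chi$ be a formula with
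$\Voc(\chi)\subseteq\Voc(\varphi)\setminus\{p\}$. In $L$, and with respect to
$p$, we call $\chi$
\begin{enumerate}
\item a \textbf{uniform post-interpolant} of $\varphi$ if
$\vdash_L\varphi\to\chi$, and $\vdash_L\chi\to\psi$ for each $p$-free $\psi$
such that $\vdash_L\varphi\to\psi$;
\item a \textbf{uniform pre-interpolant} of $\varphi$ if
$\vdash_L\chi\to\varphi$, and $\vdash_L\psi\to\chi$ for each $p$-free $\psi$
such that $\vdash_L\psi\to\varphi$.
\end{enumerate}
The \textbf{uniform interpolation property} for $L$ states that both exist for
all $\varphi$ and $p$.
\end{definition}

\subsection{Intuitionistic Epistemic Logic}

The logic $\IELm$ is the closure under modus ponens of all instances, in the
modal language, of the axioms of intuitionistic propositional logic IPC and of
the schemata
\[
\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)\quad(K),
\qquad\qquad
\varphi\to\Box\varphi\quad(\text{co-reflection}).
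\]
Adding the schema $\Box\varphi\to\neg\neg\varphi$ (weak factivity) gives
$\IEL$.

The chain $C=\{0<1<2<\dots<\infty\}$ is a Heyting algebra with bottom $0$, top
$\infty$, meet $\min$, join $\max$ and implication
\[
a\Rightarrow b=
\begin{cases}
\infty&\text{if }a\leq b,\\
b&\text{if }a>b.
\end{cases}
\]

\begin{definition}[Chain models]\label{def:model}
A \textbf{chain model} is a pair $M=(S,v)$, where $S$ is a set of positive
integers and $v\colon\Prop\to C$. The value $M(\varphi)\in C$ of a formula is
computed from $v$ by reading $\bot,\land,\lor,\to$ as $0,\min,\max,\Rightarrow$
and reading $\Box$ as the function
\[
f_S(a)=
\begin{cases}
a+1&\text{if }a\in S,\\
a&\text{otherwise.}
\end{cases}
\]
A formula is \textbf{true} in $M$ if its value is $\infty$. We write $\Ch$ for
the set of formulas true in all chain models.
\end{definition}

By the definition of $\Rightarrow$,
\begin{equation}\label{eq:order}
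\varphi\to\psi\text{ is true in }M
\quad\text{if and only if}\quad
M(\varphi)\leq M(\psi).
\end{equation}

\begin{lemma}[Soundness]\label{lem:sound}
$\IEL\subseteq\Ch$.
\end{lemma}

\begin{proof}
Fix a chain model $M=(S,v)$ and write $f=f_S$. The axioms of IPC are true in
$M$ because $C$ is a Heyting algebra, and modus ponens preserves truth
by~\eqref{eq:order}. For the modal axioms we use~\eqref{eq:order} with
$a=M(\varphi)$ and $b=M(\psi)$.

\emph{Co-reflection.} We have $a\leq f(a)$ by definition.

\emph{Axiom $(K)$.} We need $f(a\Rightarrow b)\leq(f(a)\Rightarrow f(b))$. If
$a<b$, then $f(a)\leq a+1\leq b\leq f(b)$. So the right side is $\infty$
whenever $a\leq b$. If $a>b$, the left side is $f(b)$, and the right side is
$f(b)$ or $\infty$.

\emph{Weak factivity.} If $a=0$, then $M(\Box\varphi)=0$, since $0\notin S$.
If $a>0$, then $M(\neg\neg\varphi)=\infty$.
\end{proof}

\section{Inserting a Fixed Point}

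From now on $p,q,r$ are distinct variables, and
\[
A=((q\to p)\land(\Box p\to p))\land(p\to r),
\qquad
B_n=\Box^nq\to r\quad(n\geq0).
\]
We first check that $A$ implies every $B_n$, as
in~\cite[Section~3.3]{Li2026}.

\begin{lemma}\label{lem:approx}
For each $n\geq0$, the formulas $A\to B_n$ and $(B_n\to r)\to(A\to r)$ are
theorems of $\IELm$.
\end{lemma}

\begin{proof}
We derive $A\to(\Box^nq\to p)$ by induction on $n$. For $n=0$, use the conjunct
$q\to p$. For the step, co-reflection followed by $(K)$ gives
\[
(\Box^nq\to p)\to(\Box^{n+1}q\to\Box p).
\]
Together with the inductive hypothesis and the conjunct $\Box p\to p$, this
yields $A\to(\Box^{n+1}q\to p)$. The conjunct $p\to r$ now gives $A\to B_n$ for
every $n$, and the second formula follows from the first in IPC.
\end{proof}

The next lemma is the heart of the proof. For a $p$-free formula with few
boxes, it gives a model refuting $B_n$ and a model of $A$ in which that formula
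has the same value.

\begin{lemma}[Fixed-point insertion]\label{lem:two}
Let $n\geq1$, and let $\chi$ be a $p$-free formula with fewer than $n$
occurrences of $\Box$. There are chain models $M$ and $N$ such that
\[
M(\chi)=N(\chi),\qquad M(B_n)=n,\qquad N(A)=\infty,\qquad M(r)=N(r)=n.
\]
\end{lemma}

\begin{proof}
Let $M=(S,v)$, where $S=\{1,\dots,n\}$, $v(q)=1$, $v(r)=n$, and $v$ is $0$ on
the other variables. Then $M(\Box^nq)=n+1$, so $M(B_n)=n$.

Since $\chi$ has fewer than $n$ subformulas of the form $\Box\alpha$, we can
choose $m\in S$ such that
\begin{equation}\label{eq:unused}
M(\alpha)\neq m\quad\text{for every subformula $\Box\alpha$ of $\chi$.}
\end{equation}
Let $N=(S\setminus\{m\},w)$, where $w(p)=m$ and $w$ agrees with $v$ on the
other variables. Then
\[
N(q)=1\leq m=N(p)=N(\Box p)\leq n=N(r),
\]
so all three conjuncts of $A$ are true in $N$.

Finally, $M$ and $N$ agree on every subformula of $\chi$, by induction on the
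subformula. They agree on its variables because $\chi$ is $p$-free, and they
interpret $\bot,\land,\lor,\to$ in the same way. For a subformula $\Box\alpha$,
the inductive hypothesis and~\eqref{eq:unused} give
$N(\alpha)=M(\alpha)\neq m$. As $f_S$ and $f_{S\setminus\{m\}}$ differ only at
$m$, it follows that $N(\Box\alpha)=M(\Box\alpha)$.
\end{proof}

\section{Failure of Uniform Interpolation}

Each half of the theorem now comes from comparing the two models.

\begin{theorem}\label{thm:main}
Let $\IELm\subseteq L\subseteq\IEL$ or, more generally,
$\IELm\subseteq L\subseteq\Ch$. Then, in $L$ and with respect to $p$, the
formula $A$ has no uniform post-interpolant and the formula $A\to r$ has no
uniform pre-interpolant.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sound}, we have $L\subseteq\Ch$ in either case. Suppose that
$\chi$ is an interpolant of one of the two kinds. Then $\chi$ is $p$-free.
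Choose $n$ greater than the number of occurrences of $\Box$ in $\chi$, and take
$M$ and $N$ from Lemma~\ref{lem:two}. Note that $B_n$ and $B_n\to r$ are
$p$-free, and that both formulas of Lemma~\ref{lem:approx} belong to $L$.

If $\chi$ is a uniform post-interpolant of $A$, then $\vdash_LA\to\chi$ and
$\vdash_L\chi\to B_n$. By~\eqref{eq:order},
\[
\infty=N(A)\leq N(\chi)=M(\chi)\leq M(B_n)=n,
\]
a contradiction.

If $\chi$ is a uniform pre-interpolant of $A\to r$, then
$\vdash_L(B_n\to r)\to\chi$ and $\vdash_L\chi\to(A\to r)$.
By~\eqref{eq:order},
\[
\infty=(n\Rightarrow n)=M(B_n\to r)\leq M(\chi)=N(\chi)
\leq N(A\to r)=(\infty\Rightarrow n)=n,
\]
again a contradiction.
\end{proof}

The more general hypothesis covers further logics. Esakia's modalized Heyting
calculus $\mathrm{mHC}$~\cite{Esakia2006} is $\IELm$ extended by the first of
the schemata
\begin{equation}\label{eq:extra}
\Box\varphi\to(\psi\lor(\psi\to\varphi)),
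\qquad\qquad
(\varphi\to\psi)\lor(\psi\to\varphi).
\end{equation}
The second is Dummett's linearity axiom.

\begin{corollary}\label{cor:logics}
Uniform post-interpolation and uniform pre-interpolation both fail in every
logic between $\IELm$ and the extension of $\IEL$ by the two
schemata~\eqref{eq:extra}. In particular, both fail in $\IELm$, $\IEL$ and
$\mathrm{mHC}$.
\end{corollary}

\begin{proof}
Since $\Ch$ contains $\IEL$ and is closed under modus ponens, it suffices by
Theorem~\ref{thm:main} to check that the schemata are true in each chain model
$M=(S,v)$. Put $a=M(\varphi)$ and $b=M(\psi)$. The first schema is true because
either $b\leq a$, so that $(b\Rightarrow a)=\infty$, or $a<b$, so that
$f_S(a)\leq a+1\leq b$. The second is true because $a\leq b$ or $b\leq a$.
\end{proof}

\section{Conclusion and Future Work}

Li's theorem follows from one observation: a formula applies $\Box$ to only
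finitely many values, so a long enough chain has room for a fixed point that
the formula does not detect. The proof also gives an exact count. If
$\IELm\subseteq L\subseteq\Ch$, the first contradiction in the proof of
Theorem~\ref{thm:main} shows that a $p$-free $\chi$ with $\vdash_LA\to\chi$ and
$\vdash_L\chi\to B_n$ has at least $n$ occurrences of $\Box$, and $\chi=B_n$
attains this bound. Li's finite approximation theorem gives additional
information, namely a description of all the $p$-free consequences of $A$ in
$\IEL$. We have neither used nor reproved it.

The method requires the logic to be sound for both models of
Lemma~\ref{lem:two}. The model $N$ refutes the strong L\"ob axiom
$(\Box p\to p)\to p$, in agreement with the positive result for
$\mathrm{iSL}$~\cite{FereeEtAl2024}. For $n\geq2$, the model $M$ refutes
$\Box\Box q\to\Box q$. These models therefore do not decide uniform
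interpolation for propositional lax logic, which~\cite{Li2026} records as an
open problem.

\end{document}
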